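# Euler Equations of Discounted Stochastic Control and the Factorization of the Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract** The value of a stochastic control problem depends on the diffusion matrix $\sigma$ only through $a=\sigma\sigma^T$, but the parabolic system that the maximum principle gives for the optimal feedback depends on $\sigma$ itself. We determine how much this matters on an infinite discounted horizon, when data and feedbacks are smooth and periodic in the state, controls are interior, and $a$ is nondegenerate and uncontrolled. With one or two states, every bounded solution that maximizes the Hamiltonian is optimal. If the maximum condition identifies controls and costates diffeomorphically, the stationary feedbacks that solve the system for *some* factorization of $a$ are $\mathcal C^1$-dense but not $\mathcal C^2$-dense with three states, and include an open dense set with four or more. On the other hand, in any dimension and given a bound on the drift, $a$ has a factorization for which every bounded maximizing solution is optimal, whatever the reward and the discount rate. Both constructions use additional Brownian motions. For constant $\sigma$, drift $c+u$ and control cost $u^Ta^{-1}u$, nonoptimal stationary solutions occur for some periodic reward if and only if there are at least three states and $c^Ta^{-1}c$ exceeds twice the discount rate.

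**Keywords** Stochastic optimal control · Euler equation · Infinite horizon · Verification theorem · Witten Laplacian

## 1 Introduction

The two main approaches to stochastic optimal control treat the noise differently.

Dynamic programming leads to the Hamilton–Jacobi–Bellman (HJB) equation; see Fleming and Soner [1]. The diffusion matrix $\sigma$ enters it only through the covariance $a=\sigma\sigma^T$. Two factorizations of $a$ give the same law to the state under every smooth feedback, so they describe the same problem.

The maximum principle, for which we refer to Bismut [2] and Yong and Zhou [3], leads to an adjoint equation containing the derivatives of $\sigma$. Josa-Fombellida and Rincón-Zapatero [4] turned it into a semilinear parabolic system for the optimal feedback, which we call the Euler system. They proved a verification theorem for it. On an infinite horizon, their result needs a transversality condition on the derivative of the closed-loop flow [4, Remark 4.2]. Other sufficient maximum principles for this horizon, such as those of Haadem et al. [5] and Maslowski and Veverka [6], assume that the Hamiltonian is concave in the state.

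The Euler system changes when $\sigma$ is replaced by another factorization of $a$. This paper asks what happens to its bounded solutions. We have not found the question in the literature. The answer has three parts.

- The factorization is irrelevant with at most two states. With four or more, under a regularity assumption on the Hamiltonian, a *generic* feedback satisfies the maximum principle with bounded adjoint processes for a suitable factorization. Three states form an intermediate case (Theorem 3.1).
- Given a bound on the drift, some factorization makes the maximum principle sufficient among bounded solutions. No concavity in the state, large discount rate or condition on the flow is needed (Theorem 4.1).
- The obvious factorization can be a bad one. In the basic model with additive noise and quadratic control cost, we find exactly when a constant $\sigma$ admits nonoptimal stationary solutions (Theorem 5.1).

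The scope of these results is restricted as follows:

(i) data and feedbacks are smooth and periodic in the state;

(ii) the covariance is positive definite and does not depend on the control;

(iii) controls are interior;

(iv) the factorizations that we construct have more columns than there are states.

Several of our tools come from other fields. Elworthy, Le Jan and Li [7] associated a metric connection with each factorization and studied the induced operators on differential forms. They deduced from Narasimhan and Ramanan [8] that every metric connection arises in this way; Proposition 3.2 is an explicit version of that fact. The exchange of a drift for a torsion appears in Ikeda and Watanabe [9]. The curl of the costate obeys an induction equation. Our planar argument is of the kind used for antidynamo theorems [10], and the estimate in Theorem 5.1(ii) is a weighted nonlinear version of the bound of Childress [11]. The spectral gap in Sect. 4 is an instance of Witten's deformation [12]. For deterministic discounted dynamics, Arnaud and Féjoz [13] related the isotropy of invariant submanifolds, which corresponds to a curl-free costate, to entropy, and gave nonisotropic examples.

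Section 2 sets up the problem. Section 3 describes the feedbacks that can satisfy the necessary conditions, and Sect. 4 constructs a factorization that makes these conditions sufficient. Section 5 treats quadratic control costs, and Sect. 6 concludes.

## 2 Control Problem

Components are denoted by subscripts, $\partial_i$ is the total derivative with respect to $x_i$, and repeated indices are summed. For a vector field $\gamma$, a skew matrix $\omega$ and a vector $b$, put
$$(\operatorname{curl}\gamma)_{ij}=\partial_i\gamma_j-\partial_j\gamma_i,\qquad (\iota_b\omega)_i=b_j\omega_{ji},\qquad |\omega|^2=\sum_{i<j}\omega_{ij}^2 .$$
Then $|\iota_b\omega|\le|b||\omega|$ and $b\cdot\iota_b\omega=0$.

The state $\xi\in\mathbb R^n$ and the payoff to be maximized are given by
$$d\xi=f(\xi,u)\,ds+\sigma(\xi)\,dw,\quad \xi(t)=x,\qquad J(t,x;u)=\mathrm E\int_t^\infty e^{-\rho(s-t)}L(\xi,u)\,ds,\tag{1}$$
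where $\rho>0$ and the control region $U$ is open. A progressively measurable control is admissible if (1) has a unique strong solution and the integral converges absolutely in mean. A feedback is optimal if it maximizes $J$ over admissible controls for every $(t,x)$.

**Assumption A1** The functions $f$, $L$ and $\sigma$ are of class $\mathcal C^\infty$ and periodic in $x$ with respect to a lattice, and $a=\sigma\sigma^T$ is positive definite.

This assumption is in force throughout. Spatial integrals are taken over the quotient torus. In Sects. 3 and 4 we use linear coordinates in which the lattice is $(2\pi\mathbb Z)^n$. A *factorization* of $a$ is a smooth periodic matrix $\sigma$, with any number of columns, such that $\sigma\sigma^T=a$. We write $A=a/2$ and $H(x,u,p)=L(x,u)+p^Tf(x,u)$.

For a feedback $\phi(t,x)$, let $b=f(x,\phi)$. The processes $p=\gamma(s,\xi)$ and $q=\gamma_x\sigma$ solve the current-value adjoint equation for all initial conditions when
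$$\partial_t\gamma_i-\rho\gamma_i+b_j\partial_j\gamma_i+H_{x_i}(x,\phi,\gamma)+\big((\partial_i\sigma)\sigma^T\big)_{jl}\,\partial_l\gamma_j+A_{jl}\partial_j\partial_l\gamma_i=0.\tag{2}$$
The maximum condition is
$$H(x,\phi,\gamma)=\max_{u\in U}H(x,u,\gamma).\tag{3}$$
If $f_u$ is invertible, (3) gives $\gamma=\Gamma(x,\phi)$, where $\Gamma=-f_u^{-T}L_u$. Then (2) is the Euler system for $\phi$; see [4, (9) and (18)].

**Definition 2.1** (Bounded Extremal) A smooth pair $(\phi,\gamma)$ on $[0,\infty)\times\mathbb R^n$, periodic in $x$, is a bounded extremal for $\sigma$ if it satisfies (2, 3) and $\gamma$, $\gamma_x$, $b$ and $L(x,\phi)$ are bounded. It is stationary if it does not depend on $t$, in which case the bounds are automatic.

The next assumption is used only where stated.

**Assumption A2** $U\subseteq\mathbb R^n$, $f_u$ is invertible, the map $(x,u)\mapsto(x,\Gamma(x,u))$ is a diffeomorphism onto an open set, and $u$ maximizes $H(x,\cdot,\Gamma(x,u))$.

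It holds, for instance, if $f=f_0(x)+u$, $U$ is convex and $L_{uu}$ is negative definite.

## 3 Necessary Conditions

We first isolate the part of (2) that depends on the factorization. Define
$$\Omega_i=\tfrac12\big((\partial_i\sigma)\sigma^T-\sigma\,\partial_i\sigma^T\big),\qquad \omega=\operatorname{curl}\gamma,\qquad h=H(x,\phi,\gamma)+A_{jl}\partial_l\gamma_j .$$
We have $(\partial_i\sigma)\sigma^T=\partial_iA+\Omega_i$. Under (3), $H_u=0$, so
$$\partial_ih=H_{x_i}+b_j\partial_i\gamma_j+(\partial_iA_{jl})\partial_l\gamma_j+A_{jl}\partial_l\partial_i\gamma_j .$$
Thus (2) is equivalent to
$$\partial_t\gamma_i-\rho\gamma_i+\partial_ih+(\iota_b\omega)_i+A_{jl}\partial_l\omega_{ji}+\tfrac12\operatorname{Tr}(\Omega_i\omega)=0.\tag{4}$$
The first three terms give the conservative system [4, (20)], which depends only on $a$ but is not strongly parabolic for $n>1$. The two systems agree on curl-free costates.

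**Proposition 3.1** (Curl and Optimality) *A bounded extremal with $\omega\equiv0$ is optimal. Conversely, under Assumption A2, there is at most one optimal smooth periodic stationary feedback $\phi$. It satisfies $\Gamma(x,\phi)=V_x$, where $V$ is the value function, and it is an extremal for every factorization.*

*Proof* Let $\omega\equiv0$ and $V(t,x)=\int_t^\infty e^{-\rho(s-t)}h(s,x)\,ds$. By (4),
$$\gamma(t,x)=\partial_x\int_t^Te^{-\rho(s-t)}h(s,x)\,ds+e^{-\rho(T-t)}\gamma(T,x).$$
Uniform convergence as $T\to\infty$ gives $\gamma=V_x$. Since $V_t=\rho V-h$, condition (3) yields
$$V_t-\rho V+\max_uH(x,u,V_x)+\operatorname{Tr}(AV_{xx})=0 .$$
Both $V$ and $V_x$ are bounded. Itô's formula therefore gives $J(t,x;u)\le V(t,x)$, with equality for $\phi$.

Now let $\phi$ be stationary and optimal. Its payoff $V$ is the smooth periodic solution of the linear equation $\rho V=H(x,\phi,V_x)+\operatorname{Tr}(AV_{xx})$. Suppose that some $u_0$ gave a larger Hamiltonian at some $x_0$. Using $u_0$ until the state leaves a small ball around $x_0$, and $\phi$ afterwards, would raise the payoff. Hence (3) holds with $\gamma=V_x$, and Assumption A2 determines $\phi$. Finally, $h=\rho V$ and $\omega=0$, so (4) holds. □

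The covariance places no restriction on the matrices $\Omega_i$.

**Proposition 3.2** (Realization; cf. [7, 8]) *Any smooth periodic skew matrix fields $\Omega_1,\dots,\Omega_n$ arise from a factorization of $a$. It can be chosen uniformly as close as desired to $(\sigma_0,0)$, where $\sigma_0$ is a given factorization and $0$ has $2n^2(n-1)$ columns.*

*Proof* For small $\epsilon>0$, let $\sigma_1=(a-\epsilon n(n-1)I)^{1/2}a^{-1/2}\sigma_0$, with associated skew matrices $\Omega_i^1$. For each $i$ and each $j<l$, put $g=(\Omega_i-\Omega_i^1)_{lj}$ and append to $\sigma_1$ the two $n\times2$ blocks
$$\Big(\frac{\epsilon\pm g/N}{2}\Big)^{1/2}(e_j\ \ e_l)\,e^{\pm Nx_i\mathsf J},\qquad \mathsf J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},$$
where $N>\sup|g|/\epsilon$ is an integer. Together they add $\epsilon(e_je_j^T+e_le_l^T)$ to the covariance and $g(e_le_j^T-e_je_l^T)$ to the $i$th skew matrix, with no summation. They leave the other skew matrices unchanged. Summing over $i$ and $j<l$ gives covariance $a$ and the prescribed $\Omega_i$. The distance to $(\sigma_0,0)$ is $O(\sqrt\epsilon)$. □

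Let $\mathcal F$ be the set of smooth periodic maps $\phi:\mathbb R^n\to U$. Let $\mathcal S$ consist of those $\phi\in\mathcal F$ for which $(\phi,\Gamma(\cdot,\phi))$ is an extremal for at least one factorization. Here $f$, $L$, $a$ and $\rho$ are fixed.

**Theorem 3.1** (Trichotomy) *Let Assumption A2 hold.*

*(i) If $n\le2$, every element of $\mathcal S$ is optimal. More generally, and without Assumption A2, every bounded extremal for every factorization is optimal.*

*(ii) If $n=3$, the nonoptimal elements of $\mathcal S$ are dense in $\mathcal F$ for the $\mathcal C^1$ topology, but $\mathcal S$ is not dense for the $\mathcal C^2$ topology.*

*(iii) If $n\ge4$, then $\mathcal S$ contains a $\mathcal C^1$-open and $\mathcal C^\infty$-dense set of nonoptimal feedbacks.*

*Proof* (i) For $n=1$, $\omega=0$. For $n=2$, the curl of (4) is
$$\partial_t\omega_{12}-\rho\omega_{12}+\operatorname{div}(A\nabla\omega_{12}+v\,\omega_{12})=0$$
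for a smooth periodic field $v$. In reversed time, $e^{-\rho t}\omega_{12}$ thus solves a Fokker–Planck equation. Such an equation preserves positivity and mass, so it contracts the $L^1$ norm:
$$\int|\omega_{12}(t)|\le e^{-\rho(T-t)}\int|\omega_{12}(T)| .$$
Letting $T\to\infty$ gives $\omega=0$, and Proposition 3.1 applies.

For (ii) and (iii), Assumption A2 allows us to work with $\gamma$ instead of $\phi$. The correspondence is a homeomorphism in each $\mathcal C^k$ topology, and its range is $\mathcal C^0$-open among smooth periodic fields. Put
$$R_i=\rho\gamma_i-\partial_ih-(\iota_b\omega)_i-A_{jl}\partial_l\omega_{ji}.$$
This is a smooth function of $x$ and of the derivatives of $\gamma$ up to order two. By (4) and Proposition 3.2, $\phi\in\mathcal S$ if and only if there are smooth skew fields $\Omega_i$ with
$$R_i=\tfrac12\operatorname{Tr}(\Omega_i\omega),\qquad i=1,\dots,n.\tag{5}$$
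Local solutions of (5) can be glued by a partition of unity. Where $\omega\ne0$, one solution is $\Omega_i=-R_i\omega/|\omega|^2$.

Add to $\gamma$ the field $\sum_{i<j}(s_{ij}\sin x_i+t_{ij}\cos x_i)e_j$. For each $i<j$ this adds $s_{ij}\cos x_i-t_{ij}\sin x_i$ to $\omega_{ij}$, so $(x,s,t)\mapsto\omega$ is a submersion into $\mathbb R^{n(n-1)/2}$. By parametric transversality, $\omega$ is transverse to zero for almost all $(s,t)$.

(iii) Here $n(n-1)/2>n$, so transversality means that $\omega$ has no zeros. This condition is $\mathcal C^1$-open and $\mathcal C^\infty$-dense. It implies (5), and it excludes optimality by Proposition 3.1.

(ii) After the perturbation above, $\omega$ has finitely many zeros, all nondegenerate. Let $x_0$ be one of them. Choose a compactly supported smooth $\zeta$ equal to $\sum_ik_iy_i^3$ near $y=0$, and add to $\gamma$ the gradient of $\epsilon^3\zeta((x-x_0)/\epsilon)$. The change is $O(\epsilon)$ in $\mathcal C^1$. It preserves $\omega$, $\gamma(x_0)$ and $\gamma_x(x_0)$. For each $i$, it changes $R_i(x_0)$ by $-6k_iA_{ii}(x_0)$, with no summation.

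We can therefore arrange that $R=0$ at every zero of $\omega$. Near such a zero, the three entries of $\omega$ are local coordinates, and Hadamard's lemma gives a smooth solution of (5). This proves $\mathcal C^1$-density, and the feedbacks obtained are not optimal because $\omega\not\equiv0$.

For the last assertion, modify any costate by a $\mathcal C^0$-small amount so that it equals $\gamma(0)+(x_2x_3,-x_1x_3,0)$ near the origin. Its curl then has a nondegenerate zero there. Add a gradient as above to make $R(0)\ne0$. Every $\mathcal C^2$-nearby field has a point where $\omega=0$ and $R\ne0$, which contradicts (5). □

**Remark 3.1** Here is an explicit instance. Let $n=3$, $f=u$, $L=-|u|^2/2$, $a=I$ and $\rho=1$, so that $u=0$ is optimal. Let $O_i(\theta)$ be the rotation by $\theta$ about the $i$th axis, and take $\sigma=2^{-1/2}\big(O_1(3x_1)\ \ O_2(3x_2)\big)$. The term containing $\partial_i\sigma$ in (2) equals $\frac32(\nabla\times\gamma)_i$ for $i=1,2$ and vanishes for $i=3$. Hence $\phi=\gamma=k(\sin x_3,\cos x_3,0)$ is an extremal for every $k\in\mathbb R$. Its payoff is $-k^2/2$.

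**Remark 3.2** The adjoint processes of all these extremals are bounded, so $e^{-\rho T}p(T)\to0$ uniformly. There is no conflict with [4, Remark 4.2], whose transversality condition also involves the derivative of $\xi(T)$ with respect to $x$.

## 4 Sufficient Conditions

We now use the freedom in $\Omega_i$ to damp the curl. For a smooth periodic weight $m>0$, define inner products on vector fields and on skew matrix fields by
$$\langle\eta,\tilde\eta\rangle_m=\int m\,\eta^TA\tilde\eta,\qquad \langle\omega,\tilde\omega\rangle_m=\tfrac12\int m\,(A\omega A)_{kl}\tilde\omega_{kl}.$$
The adjoint of the curl is
$$(\delta_m\omega)_i=-m^{-1}(A^{-1})_{il}\,\partial_k\big(m(A\omega A)_{kl}\big),\qquad \delta_m\omega=\delta_1\omega-\iota_{A\nabla\log m}\,\omega.\tag{6}$$
The difference between $-(\delta_m\omega)_i$ and $A_{jl}\partial_l\omega_{ji}$ is linear in $\omega$ and contains no derivative of it. By Proposition 3.2, for each $m$ there is a factorization for which (4) reads
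$$\partial_t\gamma-\rho\gamma+\nabla h+\iota_b\omega-\delta_m\omega=0.\tag{7}$$

We shall also use the following identity for $m=e^\psi$, which is checked by expanding the right-hand side:
$$\big(\Delta v+(\nabla\psi\cdot\nabla)v+\psi_{xx}v\big)_i=\partial_i\big(m^{-1}\operatorname{div}(mv)\big)+m^{-1}\partial_j\big(m(\operatorname{curl}v)_{ji}\big).\tag{8}$$

**Lemma 4.1** *Let $m=\exp(K\sum_i\cos x_i)$ with $K>0$, and let $C_K=\pi\int_0^\pi e^{K(\cos r-1)}dr$. For every smooth periodic $\gamma$ there is a smooth periodic $\eta$ with the same curl $\omega$ and*
$$\int m|\eta|^2\le C_K\int m|\omega|^2 .$$

*Proof* For $0\le s\le x\le\pi$ we have $\cos s-\cos x\ge1-\cos(x-s)$. The inequality $(g(x)-g(0))^2\le\pi\int_0^xg'^2$ and Fubini's theorem then give
$$\int_0^\pi(g-g(0))^2e^{K\cos x}dx\le C_K\int_0^\pi g'^2e^{K\cos x}dx .$$
The same holds on $[-\pi,0]$. So the weight $e^{K\cos x}$ on the circle has Poincaré constant at most $C_K$, as does its translate $e^{-K\cos x}$. By tensorization, so does each product weight $m_i=me^{-2K\cos x_i}$.

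Let $\eta$ minimize $\int m|\eta|^2$ among fields with curl $\omega$. It is orthogonal to the curl-free fields, so $\operatorname{div}(m\eta)=0$ and $\eta$ is smooth. For each $i$, put $g_i=e^{K\cos x_i}\eta_i$. Orthogonality to the curl-free field $e^{-K\cos x_i}e_i$ says that $g_i$ has mean zero for the weight $m_i$. Multiply (8), with $v=\eta$, by $m\eta$ and integrate. Since $\psi_{xx}$ is diagonal, we get
$$\int m|\omega|^2=\sum_i\int m\big(|\nabla\eta_i|^2-\psi_{x_ix_i}\eta_i^2\big)=\sum_i\int m_i|\nabla g_i|^2 ,$$
where the last equality is an integration by parts in $x_i$. The right-hand side is at least $C_K^{-1}\sum_i\int m_ig_i^2=C_K^{-1}\int m|\eta|^2$. □

**Theorem 4.1** (Verification Theorem) *For every $B>0$ there is a factorization of $a$, depending only on $a$, the lattice and $B$, with the following property. For all $f$ and $L$ as in Assumption A1 and all $\rho>0$, every bounded extremal with $|f(x,\phi)|\le B$ is optimal. In particular, if $|f|\le B$, every bounded extremal, stationary or not, is optimal.*

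*Proof* Take $m$ as in Lemma 4.1 and a factorization giving (7). Let the eigenvalues of $A$ lie in $[a_-,a_+]$, with $a_->0$, and put $C_0=\sqrt{a_+}/a_-$. With $\eta$ from the lemma,
$$\|\omega\|_m^2=\langle\delta_m\omega,\eta\rangle_m\le C_0C_K^{1/2}\|\delta_m\omega\|_m\|\omega\|_m .$$
Consequently,
$$\|\iota_b\omega\|_m\le C_0B\|\omega\|_m\le C_0^2BC_K^{1/2}\|\delta_m\omega\|_m .$$
Since $C_K\to0$ as $K\to\infty$, we can fix $K$ with $C_0^2BC_K^{1/2}\le1$. Taking the curl of (7) and pairing with $\omega$ gives
$$\frac12\frac d{dt}\|\omega\|_m^2=\rho\|\omega\|_m^2+\|\delta_m\omega\|_m^2-\langle\iota_b\omega,\delta_m\omega\rangle_m\ge\rho\|\omega\|_m^2 .$$
As $\omega$ is bounded on $[0,\infty)$, it vanishes. Proposition 3.1 completes the proof. □

## 5 Quadratic Control Cost

In this section,
$$U=\mathbb R^n,\qquad f=f_0(x)+u,\qquad L=\ell(x)-u^Ta(x)^{-1}u.\tag{9}$$
Assumption A2 holds and $\phi=A\gamma$. For stationary extremals, the bound $B$ can now be dispensed with.

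**Theorem 5.1** (Sharp Threshold) *Consider problem (9).*

*(i) There is a factorization, independent of $\ell$ and $\rho$, for which every stationary extremal is optimal.*

*Suppose now that $f_0=c$ and $\sigma$ are constant.*

*(ii) If $c^Ta^{-1}c\le2\rho$, every stationary extremal is optimal, for every lattice and every $\ell$.*

*(iii) If $c^Ta^{-1}c>2\rho$ and $n\ge3$, there are a lattice and a smooth periodic $\ell$ admitting a nonoptimal stationary extremal.*

*Proof of (i) and (ii)* For a stationary extremal, put
$$\lambda=\gamma-\nabla h/\rho,\qquad m=e^{h/\rho}.$$
Then $\operatorname{curl}\lambda=\omega$ and $b=f_0+A\lambda+A\nabla\log m$.

(i) By Proposition 3.2, choose the factorization so that, for all skew fields $\omega$,
$$(\iota_{f_0}\omega)_i+A_{jl}\partial_l\omega_{ji}+\tfrac12\operatorname{Tr}(\Omega_i\omega)=-(\delta_1\omega)_i .$$
By (6), equation (4) becomes $\rho\lambda=\iota_{A\lambda}\omega-\delta_m\omega$. Pairing with $\lambda$ removes the nonlinear term and gives $\rho\|\lambda\|_m^2+\|\omega\|_m^2=0$. Thus $\omega=0$, and Proposition 3.1 applies.

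(ii) Change the state and control coordinates linearly so that $A=I$ and the constant drift is $ce_1$, where $c\ge0$ is now a scalar. The hypothesis becomes $c^2\le4\rho$. Since $\Omega_i=0$, we have $\rho\lambda=\iota_{ce_1+\lambda}\omega-\delta_m\omega$. Hence
$$0=\int m\big(\rho|\lambda|^2+|\omega|^2-c\,\omega_{1i}\lambda_i\big)\ge\int m\Big(\rho\lambda_1^2+\sum_{i\ge2}\big(\omega_{1i}-\tfrac c2\lambda_i\big)^2\Big).$$
If $c=0$, the equality gives $\lambda=0$. Otherwise $\lambda_1=0$ and $\partial_1\lambda_i=\frac c2\lambda_i$ for $i\ge2$, so $\lambda=0$ by boundedness. In both cases $\omega=0$. □

For (iii) we keep these coordinates, so that $c^2>4\rho$. The stationary Euler system is
$$\rho\phi=\Delta\phi+\big((ce_1+\phi)\cdot\nabla\big)\phi+\nabla\ell.\tag{10}$$
It suffices to take $n=3$, since a solution extends to higher dimensions by adding zero components. We shall make the optimal feedback a solution of index $-1$.

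We use the following facts about the Leray–Schauder degree [14]. If $K$ is real, linear and compact and $I-K$ is invertible, the index of $I-K$ is $(-1)^\nu$, where $\nu$ is the total algebraic multiplicity of the eigenvalues of $K$ in $(1,\infty)$. This index is locally constant in the operator norm. A nondegenerate fixed point of a smooth compact map has the index of its linearization.

Let $\mathcal L$ be a real operator with compact resolvent and with real spectrum bounded above. Call it *odd* if $\rho$ is not an eigenvalue and its eigenvalues in $(\rho,\infty)$ have odd total algebraic multiplicity. For $\Lambda$ above $\rho$ and the real spectrum, this means that $I-(\Lambda-\rho)(\Lambda-\mathcal L)^{-1}$ is invertible with index $-1$.

Let $s\in\mathbb R/2\pi\mathbb Z$ and $z\in(\mathbb R/2\pi\mathbb Z)^2$, with $dz$ of total mass one. Given a smooth weight $m(s,z)>0$, let $\chi(s,z)\in\mathbb R^2$ be the smooth solution, of zero mean in $z$, of the cell problem of homogenization [15]:
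$$Y\alpha:=\alpha+\nabla_z(\chi\cdot\alpha),\qquad \operatorname{div}_z(mY\alpha)=0\quad\text{for all }\alpha\in\mathbb R^2 .$$
The *effective matrix* is $G(s)=\int mY^TY\,dz$. Its eigenvalues lie between $\min m$ and $\max m$.

**Lemma 5.1** *If $c^2>4\rho$, there is a smooth weight for which $G^{-1}(\partial_s+c)G\partial_s$ is odd on periodic $\mathbb R^2$-valued functions.*

*Proof* For measurable symmetric matrices $E(s)$ and $Q(s)$, bounded and uniformly positive, put $\mathcal L_{E,Q}=E^{-1}(\partial_s+c)Q\partial_s$.

*Step 1: stability.* Suppose that $\mathcal L_{E,Q}$ is odd and that $(E_j,Q_j^{-1})\to(E,Q^{-1})$ weakly-$*$, with uniform positive upper and lower bounds. We claim that $\mathcal L_{E_j,Q_j}$ is odd for large $j$.

The number $\rho$ is an eigenvalue exactly when
$$\alpha'=Q^{-1}\beta,\qquad \beta'=\rho E\alpha-c\beta$$
has a nonzero periodic solution. Join $(E_j,Q_j^{-1})$ to $(E,Q^{-1})$ by a segment. Suppose that $\rho$ were an eigenvalue somewhere on infinitely many of these segments. The corresponding solutions, normalized in the supremum norm, would be uniformly Lipschitz. A subsequence would converge to a nonzero periodic solution of the limit system, which is impossible. By the Lax–Milgram lemma, the resolvent at a large $\Lambda$ is norm continuous along each segment. The claim follows.

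*Step 2: a rotating medium.* Fix $\theta\in(4\rho/c^2,1)$, and let
$$\zeta=(1,c/2)^T,\qquad E_0=\operatorname{diag}(1,N),\qquad Q_0=\theta\zeta\zeta^T,$$
$$P_k=E_0^{-1}(\mathrm ik+c+\mathsf J)\,Q_0\,(\mathrm ik+\mathsf J),\qquad k\in\mathbb Z .$$
The eigenvalues of $P_0$ are $0$ and $\theta\big(c^2/4-(1+c^2/2)/N\big)$. For large $N$ the latter exceeds $\rho$. Also $Q_0<E_0$, because $\theta(1+c^2/(4N))<1$. Adding a small multiple of $I$ to $Q_0$, we obtain
$$0<Q_0<E_0,\qquad \det(\rho-P_0)<0 .$$
Let $E=e^{s\mathsf J}E_0e^{-s\mathsf J}$ and $Q=e^{s\mathsf J}Q_0e^{-s\mathsf J}$. Conjugation by $e^{s\mathsf J}$ and Fourier expansion turn $\mathcal L_{E,Q}$ into the direct sum of the $P_k$. Its spectrum is discrete, so after multiplying $Q_0$ by a factor close to one, $\rho$ is not an eigenvalue. For $k\neq0$, the conjugate matrices $P_k$ and $P_{-k}$ together have an even number of eigenvalues in $(\rho,\infty)$. The matrix $P_0$ has exactly one. Hence $\mathcal L_{E,Q}$ is odd.

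*Step 3: making $E=Q$.* Put
$$Z=(I-E_0^{-1/2}Q_0E_0^{-1/2})^{1/2},\qquad G_\pm=E_0^{1/2}(I\pm Z)E_0^{1/2}.$$
The positive matrices $G_\pm$ have mean $E_0$, and their inverses have mean $Q_0^{-1}$. Let $G_j(s)=e^{s\mathsf J}G_\pm e^{-s\mathsf J}$, the sign being that of $\sin js$. By Step 1, $\mathcal L_{G_j,G_j}$ is odd for some $j$.

*Step 4: finding the weight.* For $0<g_1<g_2$ and $k\in\mathbb Z^2\setminus\{0\}$, the weight $g_2+(g_2^2-g_1^2)^{1/2}\cos(k\cdot z)$ has harmonic mean $g_1$ and mean $g_2$. Its effective matrix therefore has eigenvalue $g_1$ along $k$ and $g_2$ across $k$. Such matrices are dense among positive definite ones.

Approximate $G_j$ uniformly by a step function with values of this form. That step function is the effective matrix of a weight which is piecewise constant in $s$. Mollifying the weight in $s$ preserves its bounds and changes the effective matrix only near the jumps. By Step 1, both approximations preserve oddness when they are fine enough. □

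Write the weight of Lemma 5.1 as $m=e^W$. Let $V_\varepsilon(x)=W(x_1,x_2/\varepsilon,x_3/\varepsilon)$, on the torus with periods $2\pi$, $2\pi\varepsilon$, $2\pi\varepsilon$.

**Lemma 5.2** *For small $\varepsilon$, the following operator is odd:*
$$\mathcal L_\varepsilon v=\Delta v+\big((ce_1+\nabla V_\varepsilon)\cdot\nabla\big)v+(V_\varepsilon)_{xx}v .$$

*Proof* Use the variables $s=x_1$, $z=(x_2,x_3)/\varepsilon$ and the inner product of $L^2(m\,ds\,dz)$. Write $v=(\mu,\eta)\in\mathbb R\times\mathbb R^2$, $D_s\mu=m^{-1}\partial_s(m\mu)$ and $D_z\eta=m^{-1}\operatorname{div}_z(m\eta)$. By (8),
$$-\langle\mathcal L_\varepsilon v,\tilde v\rangle=\mathcal Q_\varepsilon(v,\tilde v)-c\langle\partial_sv,\tilde v\rangle,$$
where $\mathcal Q_\varepsilon$ is the symmetric form with
$$\mathcal Q_\varepsilon(v,v)=\|\varepsilon^{-1}\operatorname{curl}_z\eta\|^2+\|\partial_s\eta-\varepsilon^{-1}\nabla_z\mu\|^2+\|D_s\mu+\varepsilon^{-1}D_z\eta\|^2.\tag{11}$$
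After integration by parts, the cross terms in (11) sum to $2\varepsilon^{-1}\int mW_s(\eta\cdot\nabla_z\mu+\mu D_z\eta)$. Thus, with $C$ independent of $\varepsilon\le1$,
$$\mathcal Q_\varepsilon(v,v)+C\|v\|^2\ge\tfrac12\|\partial_sv\|^2+\tfrac1{2\varepsilon^2}\big(\|\nabla_z\mu\|^2+\|\operatorname{curl}_z\eta\|^2+\|D_z\eta\|^2\big).\tag{12}$$
For a large fixed $\Lambda$, the operators $T_\varepsilon=(\Lambda-\mathcal L_\varepsilon)^{-1}$ are therefore uniformly bounded from $L^2$ to $H^1$.

Let $\varepsilon\to0$, $g_\varepsilon\rightharpoonup g$ in $L^2$ and $v_\varepsilon=T_\varepsilon g_\varepsilon$. Then $\mathcal Q_\varepsilon(v_\varepsilon,v_\varepsilon)$ is bounded, and a subsequence of $v_\varepsilon$ converges weakly in $H^1$ and strongly in $L^2$. By (12), the limit has the form $(\mu(s),Y\alpha(s))$. Let $\Pi$ be the orthogonal projection onto fields of this form. On its range the squared norm is $\int(M\mu^2+\alpha\cdot G\alpha)\,ds$, where $M=\int m\,dz$. We identify the limit with two families of test fields.

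First, solve $D_z\nabla_z\vartheta=M'/M-W_s$, which is possible because the right-hand side has zero $m$-mean in $z$. Take $\tilde v=(\tilde\mu(s),\varepsilon\tilde\mu\nabla_z\vartheta)$. For this field the three expressions in (11) are $0$, $O(\varepsilon)$ and $(M\tilde\mu)'/M$. The last does not depend on $z$, so it is orthogonal to the range of $D_z$. Hence
$$\mathcal Q_\varepsilon(v_\varepsilon,\tilde v)-c\langle\partial_sv_\varepsilon,\tilde v\rangle\to\int\big(M^{-1}(M\mu)'(M\tilde\mu)'-cM\mu'\tilde\mu\big)ds .$$

Second, take $\tilde v=(\varepsilon\chi_s\cdot\tilde\alpha,Y\tilde\alpha)$ with $\tilde\alpha=\tilde\alpha(s)$. The three expressions are $0$, $Y\tilde\alpha'$ and $O(\varepsilon)$. The columns of $Y$ are orthogonal to $z$-gradients, and $Y_s\alpha$ is such a gradient. Hence
$$\mathcal Q_\varepsilon(v_\varepsilon,\tilde v)-c\langle\partial_sv_\varepsilon,\tilde v\rangle\to\int\big(\alpha'\cdot G\tilde\alpha'-c\,\alpha'\cdot G\tilde\alpha\big)ds .$$

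So, for $\Lambda$ large enough, the limit is $T_0g$, where
$$T_0=(\Lambda-\mathcal L^1\oplus\mathcal L_{G,G})^{-1}\Pi,\qquad \mathcal L^1\mu=\big(\mu'+(c+M'/M)\mu\big)' .$$
We have shown that $g_\varepsilon\rightharpoonup g$ implies $T_\varepsilon g_\varepsilon\to T_0g$. Since $T_0$ is compact, $T_\varepsilon\to T_0$ in norm.

Finally, $\mathcal L^1$ has no positive eigenvalue. If $\mathcal L^1\mu=r\mu$ with $r>0$, then $y=\mu'+(c+M'/M)\mu$ solves $ry=y''+(c+M'/M)y'$. The maximum principle gives $y=0$, so $\mu=y'/r=0$. Lemma 5.1 and the local constancy of the index complete the proof. □

*Proof of Theorem 5.1(iii)* Fix $V=V_\varepsilon$ and $\mathcal L=\mathcal L_\varepsilon$ as in Lemma 5.2, and put
$$\ell=\rho V-c\,\partial_1V-\tfrac12|\nabla V|^2-\Delta V .$$
Then $\nabla V$ solves (10). By Proposition 3.1, it is the only optimal element of $\mathcal F$.

The periodic solutions of (10) are the fixed points of the compact map
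$$\mathcal K(\phi)=(\rho-\Delta)^{-1}\big[((ce_1+\phi)\cdot\nabla)\phi+\nabla\ell\big]$$
on periodic $\mathcal C^1$ fields. If $\phi=\tau\mathcal K(\phi)$ with $\tau\in[0,1]$, then $\phi$ is smooth, and the maximum principle for each component gives $|\phi_i|\le\sup|\partial_i\ell|/\rho$. Elliptic estimates and interpolation then bound $\phi$ in $W^{2,4}\subset\mathcal C^1$. Thus $I-\mathcal K$ has degree $1$ on a large ball.

Its derivative at $\nabla V$ is $(\rho-\Delta)^{-1}(\rho-\mathcal L)$. For large $\Lambda$, deform $\rho-\Delta$ linearly to $\Lambda-\Delta$ and then to $\Lambda-\mathcal L$. This joins the derivative, through invertible compact perturbations of $I$, to $I-(\Lambda-\rho)(\Lambda-\mathcal L)^{-1}$. Generalized eigenfunctions of $\mathcal L$ are smooth, so the multiplicities in $\mathcal C^1$ and $L^2$ agree. By Lemma 5.2, the index at $\nabla V$ is $-1$.

Since the total degree is $1$, there is another fixed point. It is a stationary extremal and it is not optimal. □

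## 6 Conclusions

For smooth periodic problems with nondegenerate noise and at least three states, the sufficiency of the Euler system among bounded solutions depends on how the covariance is factorized. Under Assumption A2, a dense set of nonoptimal feedbacks can each be made to satisfy the maximum principle, while another factorization excludes all nonoptimal extremals with a given bound on the drift. Constant diffusion matrices have no privileged status: in the model of Sect. 5 with constant drift, they exclude nonoptimal stationary extremals for all periodic rewards exactly when $c^Ta^{-1}c\le2\rho$. We have not determined whether Theorems 3.1 and 4.1 remain true for square factorizations, or for nonperiodic problems with Lipschitz factorizations.

## References

1. Fleming, W.H., Soner, H.M.: Controlled Markov Processes and Viscosity Solutions. Springer, New York (1993)
2. Bismut, J.M.: Conjugate convex functions in optimal stochastic control. J. Math. Anal. Appl. **44**, 384–404 (1973)
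3. Yong, J., Zhou, X.Y.: Stochastic Controls: Hamiltonian Systems and HJB Equations. Springer, New York (1999)
4. Josa-Fombellida, R., Rincón-Zapatero, J.P.: New approach to stochastic optimal control. J. Optim. Theory Appl. **135**, 163–177 (2007)
5. Haadem, S., Øksendal, B., Proske, F.: Maximum principles for jump diffusion processes with infinite horizon. Automatica **49**, 2267–2275 (2013)
6. Maslowski, B., Veverka, P.: Sufficient stochastic maximum principle for discounted control problem. Appl. Math. Optim. **70**, 225–252 (2014)
7. Elworthy, K.D., Le Jan, Y., Li, X.-M.: On the Geometry of Diffusion Operators and Stochastic Flows. Lecture Notes in Mathematics, vol. 1720. Springer, Berlin (1999)
8. Narasimhan, M.S., Ramanan, S.: Existence of universal connections. Am. J. Math. **83**, 563–572 (1961)
9. Ikeda, N., Watanabe, S.: Stochastic Differential Equations and Diffusion Processes. North-Holland, Amsterdam (1981)
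10. Arnold, V.I., Khesin, B.A.: Topological Methods in Hydrodynamics. Springer, New York (1998)
11. Childress, S.: Théorie magnétohydrodynamique de l'effet dynamo. Lecture notes, Faculté des Sciences, Paris (1969)
12. Witten, E.: Supersymmetry and Morse theory. J. Differ. Geom. **17**, 661–692 (1982)
13. Arnaud, M.-C., Féjoz, J.: Invariant submanifolds of conformal symplectic dynamics. arXiv:2110.05062 (2021)
14. Deimling, K.: Nonlinear Functional Analysis. Springer, Berlin (1985)
15. Jikov, V.V., Kozlov, S.M., Oleinik, O.A.: Homogenization of Differential Operators and Integral Functionals. Springer, Berlin (1994)
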